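\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Dphi}{D_\phi}
\newcommand{\BI}{\mathrm{BI}}
\newcommand{\risk}{\mathrm{Risk}}
\newcommand{\interior}{\mathrm{int}}
\newcommand{\hSigma}{\widehat\Sigma}
\newcommand{\step}[2]{\medskip\noindent\underline{\smash{Step #1:}} \emph{#2}}

\title{Optimal Basic Inequalities for First-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic inequality bounds the objective gap between an iterate $\theta_T$ and an
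arbitrary reference point $z$ by the decrease in squared distance to $z$, divided
by an elapsed time $\tau$. It certifies that $\theta_T$ behaves like an
explicitly regularized solution with tuning parameter $1/\tau$. Paik, Zhou,
Telgarsky, and Tibshirani proved such inequalities for gradient and mirror
descent, with $\tau$ at most linear in the number $T$ of gradient evaluations.
We determine the largest possible elapsed time. For convex $L$-smooth objectives
in Euclidean geometry, it equals $\kappa_T/L$ for every $T$, where $\kappa_T$
solves a scalar equation and $\kappa_T\sim 2T^2/\varpi^2$, with
$\varpi\approx2.622$ the lemniscate constant. We give a method that attains this
value, and prove that in high dimension no deterministic first-order method
exceeds it.

We also obtain elapsed time of order $T^2$ for general mirror maps, under the
same assumptions as for mirror descent, and at every iterate of Nesterov's method
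and FISTA. As a result, the known risk bounds for early stopping in generalized
linear models hold with unchanged constants, using on the order of the square
root of the original number of iterations.
\end{abstract}

\section{Introduction}

This paper determines how many gradient evaluations it takes to obtain a
\emph{basic inequality}. Consider the problem
\[
\min_{\theta\in\R^d}\; f(\theta),
\]
where $f$ is convex and $L$-smooth, and fix an initial point $\theta_0$. For
$\tau>0$, we say that a point $\theta$ satisfies $\BI(\tau)$, the basic
inequality with \emph{elapsed time} $\tau$, if
\begin{equation}
\label{eq:bi}
f(\theta)-f(z)\le\frac1{2\tau}\Big(\|\theta_0-z\|_2^2-\|\theta-z\|_2^2\Big)
\quad\text{for all } z\in\R^d .
\end{equation}
The main theorem of \citet{paik} states that the gradient descent iterate
$\theta_T$, with step sizes at most $1/L$, satisfies $\BI(\tau)$ with $\tau$
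equal to the sum of the step sizes. They prove the analogous statement for mirror
descent. Thus $T$ gradient evaluations suffice for elapsed time $T/L$.

Inequality \eqref{eq:bi} says much more than a convergence rate. Take
$\theta_0=0$. Since
$\|z\|_2^2-\|\theta-z\|_2^2=2\|z\|_2^2-\frac12\|\theta\|_2^2-\frac12\|\theta-2z\|_2^2$,
it implies the training envelope of \citet{paik},
\begin{equation}
\label{eq:envelope}
f(\theta)+\frac1{4\tau}\|\theta\|_2^2\le\min_{z\in\R^d}\Big(f(z)+\frac1\tau\|z\|_2^2\Big),
\end{equation}
which compares $\theta$ with a ridge-regularized solution. Moreover,
\eqref{eq:bi} is \emph{equivalent} to
\begin{equation}
\label{eq:oracle}
\big(f(\theta)+\langle\xi,\theta\rangle\big)-\big(f(z)+\langle\xi,z\rangle\big)
\le\frac\tau2\|\xi\|_2^2+\frac1{2\tau}\|z\|_2^2
\quad\text{for all } z,\xi\in\R^d,
\end{equation}
as one sees by optimizing over $\xi$. In a generalized linear model, the
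prediction risk is the training loss plus an unobserved linear term
$\langle\xi,\cdot\rangle$, so \eqref{eq:oracle} bounds the excess risk by a
variance term plus a bias term. The statistical problem therefore dictates the
value of $\tau$, and it remains to ask what it costs to reach that value.

The usual theory of acceleration does not answer this question. It gives
inequalities resembling \eqref{eq:bi} with $\tau\asymp T^2/L$, but with the
objective evaluated at one point and the final distance evaluated at another.
Both \eqref{eq:envelope} and \eqref{eq:oracle} use the fact that these two points
are the same.

\subsection{Summary of contributions}

\begin{itemize}
\item \emph{The optimal basic inequality.}
We define numbers $\kappa_T$ satisfying
\begin{equation}
\label{eq:kappa}
\frac{2T^2}{\varpi^2}\le\kappa_T\le\frac{2T^2}{\varpi^2}+O(T\log (2T)),
\qquad\text{where}\quad \varpi=2\int_0^1\frac{dx}{\sqrt{1-x^4}}\approx2.622,
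\end{equation}
and a method whose output satisfies $\BI(\kappa_T/L)$ after $T$ gradient
evaluations (Theorem \ref{thm:upper}).

\item \emph{An exactly matching lower bound.}
For every $T\ge1$, $d\ge2T+2$, and $\tau>\kappa_T/L$, no deterministic method with
$T$ calls to a first-order oracle guarantees $\BI(\tau)$, however it adapts to
what it observes (Theorem \ref{thm:lower}).

\item \emph{General mirror maps.}
We prove a basic inequality that contains the gradient, mirror, and proximal
gradient descent theorems of \citet{paik} as special cases (Theorem
\ref{thm:mirror}). For an $\alpha$-strongly convex mirror map, it raises the
attainable elapsed time from $\alpha T/L$ to order $\alpha T^2/(\pi^2L)$, with no
further assumption (Corollary \ref{cor:sine}).

\item \emph{Statistical risk bounds.}
The risk bounds of \citet{paik} for gradient descent and exponentiated gradient
descent require at least $L\tau$ iterations. We obtain the same bounds in
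$O(\sqrt{L\tau})$ iterations (Section \ref{sec:glm}).

\item \emph{A basic inequality along the whole path.}
The methods above fix $T$ in advance. We show that Nesterov's method and FISTA,
with step size $\eta\le1/L$, satisfy $\BI(\eta(T^2+5T+2)/8)$ simultaneously for
all $T$ (Theorem \ref{thm:fista}).
\end{itemize}

The basic inequalities and the lower bound are proved in the main text. One lemma
about scalar sequences is proved in the appendix.

\subsection{Related work}

Our starting point is \citet{paik}, to which we refer for the history of basic
inequalities and of early stopping. We give an overview of other work here, and
make closer comparisons after the individual results. For least squares, the
implicit regularization of accelerated methods has been studied by spectral
arguments \citep{pagliana,sheng}. These suggest the correspondence
$\tau\asymp T^2$, but they do not apply to general convex losses.

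In optimization terms, \eqref{eq:bi} says that $(\theta_0-\theta)/\tau$ is an
$\epsilon$-subgradient of $f$ at $\theta$, with
$\epsilon=\|\theta-\theta_0\|_2^2/(2\tau)$. This is a relative error criterion
for a proximal step, of the type introduced by \citet{solodov}. Guarantees for
(proximal) gradient descent with steps beyond $1/L$ have been sharpened
considerably. \citet{condat} give exact objective bounds for steps up to
$3/(2L)$, where the step size sum is still linear in $T$. Schedules with
occasional long steps reach a step size sum of order
$T^{\log_2(1+\sqrt2)}\approx T^{1.27}$, and some of their analyses keep the
final distance to a minimizer \citep{altschuler,zhang,gsw}.

Exactly optimal methods go back to the performance estimation approach of
\citet{droriteboulle}, the optimized gradient method of \citet{kimfessler}, and
the matching lower bound of \citet{drori17}. See \citet{droritaylor,drori26} for
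exact results under strong convexity. The lemniscate constant was recently
brought into this subject by \citet{krd}, whose method guarantees
$\|\nabla f(\theta_T)\|_2\le\varpi^2L\|\theta_0-\theta^\star\|_2/(T+1)^2$ for a
minimizer $\theta^\star$, and \citet{gjp} study that method in the context of
optimality among fixed-step methods. These works measure performance relative to
a minimizer, whereas \eqref{eq:bi} must hold at every reference point. We are not
aware of earlier work on the oracle complexity of \eqref{eq:bi}.

\section{Basic inequalities}
\label{sec:basic}

We begin with Euclidean geometry, where the answer is exact, and then turn to
general mirror maps.

\subsection{An optimal gradient method}

The coefficients of our method are the vertices of a polygonal path inscribed in
an ellipse.

\begin{lemma}
\label{lem:schedule}
For each $T\ge1$ there are numbers $\kappa=\kappa_T\ge1$,
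\[
0=W_0<W_1<\dots<W_T=\kappa,\qquad \kappa=M_0\ge M_1\ge\dots\ge M_T=\sqrt\kappa,
\]
with the following properties. Write
\[
c=1+1/\kappa,\quad N=\kappa^2+\kappa+1,\quad H_t=cW_t-1,\quad
w_t=W_t-W_{t-1},\quad m_t=M_{t-1}-M_t .
\]
Then $m_t/w_t$ is nondecreasing in $t$, the bounds \eqref{eq:kappa} hold, and
\begin{equation}
\label{eq:ellipse}
H_t^2+cM_t^2=N\quad(0\le t\le T),\qquad cw_t^2+m_t^2=2W_t\quad(1\le t\le T).
\end{equation}
\end{lemma}

The proof, in Appendix \ref{app:schedule}, shows how to compute these numbers by
bisection on $\kappa$. For example, $\kappa_1=1$, and $\kappa_2\approx3.383$ is
the square of the real root of $r^3=r^2+r+1$. Note that $H_T=\kappa$. Subtracting
consecutive instances of the first identity in \eqref{eq:ellipse} gives
$w_t(2H_t-cw_t)=m_t(2M_t+m_t)$, and so by the second identity,
\begin{equation}
\label{eq:key}
H_tw_t-M_tm_t=W_t .
\end{equation}

Starting from $\theta_0\in\R^d$ and $V_0=0$, the method computes, for
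$t=1,\dots,T$,
\begin{equation}
\label{eq:method}
x_t=\theta_0+\frac{H_t(\theta_{t-1}-\theta_0)+M_tV_{t-1}}{W_t},\qquad
\theta_t=\theta_{t-1}-\frac{w_t}L\nabla f(x_t),\qquad
V_t=V_{t-1}+\frac{m_t}L\nabla f(x_t).
\end{equation}
Thus $\theta_t$ takes gradient steps whose sizes sum to $\kappa_T/L$, with the
gradients evaluated at auxiliary points $x_t$.

\begin{theorem}
\label{thm:upper}
Let $f:\R^d\to\R$ be convex and $L$-smooth, and let $T\ge1$. The output of
\eqref{eq:method} satisfies, for every $z\in\R^d$,
\[
f(\theta_T)-f(z)\le\frac L{2\kappa_T}\Big(\|\theta_0-z\|_2^2-\|\theta_T-z\|_2^2\Big).
\]
\end{theorem}

\begin{proof}
By rescaling $f$ and translating, assume $L=1$ and $\theta_0=0$. Write
$g_t=\nabla f(x_t)$, and for $x\in\R^d$ let
\[
x^+=x-\nabla f(x),\qquad F(x)=f(x)-\tfrac12\|\nabla f(x)\|_2^2 .
\]
Terms multiplied by $W_0=0$ are read as zero.

\step1{An energy identity.}
By \eqref{eq:method} and \eqref{eq:key},
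\begin{equation}
\label{eq:xplus}
W_tx_t^+=H_t\theta_{t-1}+M_tV_{t-1}-W_tg_t=H_t\theta_t+M_tV_t .
\end{equation}
The outer equality also holds at $t=0$. Hence
$W_tx_t^+-W_{t-1}x_{t-1}^+=cw_t\theta_{t-1}-m_tV_{t-1}-W_tg_t$. Let
$E_t=\frac c2\|\theta_t\|_2^2+\frac12\|V_t\|_2^2$. Expanding the squares and using
$cw_t^2+m_t^2=2W_t$,
\[
E_{t-1}-E_t=cw_t\langle g_t,\theta_{t-1}\rangle-m_t\langle g_t,V_{t-1}\rangle-W_t\|g_t\|_2^2
=\langle g_t,\,W_tx_t^+-W_{t-1}x_{t-1}^+\rangle .
\]

\step2{Comparison with the reference point.}
A convex $1$-smooth function satisfies
$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|\nabla f(y)-\nabla f(x)\|_2^2$
for all $x,y$ \citep[Theorem 2.1.5]{nesterovbook}. Equivalently,
\[
F(x)-F(y)\le\langle\nabla f(x),x^+-y^+\rangle .
\]
Apply this at $x=x_t$, with weight $w_t$ for $y=z$ and weight $W_{t-1}$ for
$y=x_{t-1}$. By Step 1,
\[
W_tF(x_t)-W_{t-1}F(x_{t-1})-w_tF(z)\le E_{t-1}-E_t-w_t\langle g_t,z^+\rangle .
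\]
Since $E_0=0$ and $\theta_T=-\sum_tw_tg_t$, summing over $t$ gives
\[
\kappa\big(F(x_T)-F(z)\big)\le-\frac c2\|\theta_T\|_2^2-\frac12\|V_T\|_2^2+\langle\theta_T,z^+\rangle .
\]

\step3{Passing from $x_T$ to $\theta_T$.}
At $t=T$, \eqref{eq:xplus} reads $x_T^+=\theta_T+V_T/\sqrt\kappa$. By smoothness,
\[
f(\theta_T)\le f(x_T)+\langle g_T,\theta_T-x_T\rangle+\frac12\|\theta_T-x_T\|_2^2
=F(x_T)+\frac12\|\theta_T-x_T^+\|_2^2=F(x_T)+\frac{\|V_T\|_2^2}{2\kappa}.
\]
When this is combined with Step 2, the terms in $V_T$ cancel, leaving
\begin{align*}
\kappa\big(f(\theta_T)-f(z)\big)
&\le-\frac c2\|\theta_T\|_2^2+\langle\theta_T,z-\nabla f(z)\rangle-\frac\kappa2\|\nabla f(z)\|_2^2\\
&=\frac12\Big(\|z\|_2^2-\|\theta_T-z\|_2^2\Big)-\frac1{2\kappa}\|\theta_T+\kappa\nabla f(z)\|_2^2 .
\end{align*}
Dropping the last term proves the result.
\end{proof}

Any prescribed $\tau\le\kappa_T/L$ is reached exactly by running
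\eqref{eq:method} with the larger smoothness constant $\kappa_T/\tau$ in place of
$L$. By \eqref{eq:kappa}, $T=\lceil\varpi\sqrt{L\tau/2}\,\rceil$ gradient
evaluations therefore suffice for $\BI(\tau)$, and hence for \eqref{eq:envelope}
and \eqref{eq:oracle}.

\subsection{A matching lower bound}

A \emph{deterministic first-order method with $T$ oracle calls} chooses points
$x_1,\dots,x_T\in\R^d$ in sequence, observes $f(x_t)$ and $\nabla f(x_t)$ after
each choice, and returns a point $\hat\theta\in\R^d$. Each query, and the output,
may be an arbitrary function of the earlier observations.

\begin{theorem}
\label{thm:lower}
Let $T\ge1$, $d\ge2T+2$, $\theta_0\in\R^d$, $L>0$, and $\tau>\kappa_T/L$. For
every deterministic first-order method with $T$ oracle calls, there are a convex
$L$-smooth function $f:\R^d\to\R$, which attains its minimum, and a point
$z\in\R^d$ such that the output satisfies
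\[
f(\hat\theta)-f(z)>\frac1{2\tau}\Big(\|\theta_0-z\|_2^2-\|\hat\theta-z\|_2^2\Big).
\]
\end{theorem}

\begin{proof}
Assume $\theta_0=0$. We first construct a function on $\R^{T+1}$ whose gradients
reveal one coordinate at a time, and then rotate it against the method. Let
$e_1,\dots,e_{T+1}$ be the standard basis, and let
$\mathcal V_t=\mathrm{span}\{e_1,\dots,e_t\}$, with $\mathcal V_0=\{0\}$.

\step1{The hard function.}
For $1\le t\le T$, let $B_t=H_tm_t+cw_tM_t$. By \eqref{eq:key} and
\eqref{eq:ellipse},
\[
w_tB_t=m_t(W_t+M_tm_t)+cw_t^2M_t=W_t(m_t+2M_t),
\]
so $B_t>M_t$. The same identities give
\begin{equation}
\label{eq:B}
B_t^2-Nm_t^2=cM_t\big(2m_tH_tw_t+cw_t^2M_t-M_tm_t^2\big)=2cW_tM_{t-1}M_t .
\end{equation}
Define positive numbers $s_1,\dots,s_T$ by $s_1=1$ and
\begin{equation}
\label{eq:s}
s_{t+1}^2M_{t+1}B_{t+1}=s_t^2M_{t-1}(B_t-M_t),\qquad 1\le t<T .
\end{equation}
For $1\le t\le T$, define slopes and intercepts
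\[
a_t=s_tM_te_t-\sum_{j<t}s_jm_je_j,\qquad b_t=\sum_{j=t}^Ts_j^2M_{j-1}M_j,
\]
and set
\[
p=-\sum_{t=1}^Ts_tm_te_t,\qquad u=\sum_{t=1}^Tw_ta_t,\qquad
\nu=-\frac12\|p\|_2^2-\frac c{2\kappa}\|u\|_2^2 .
\]
For a number $\varepsilon>0$ chosen below, let $(a_0,b_0)=(0,\nu)$ and
$(a_{T+1},b_{T+1})=(p+\varepsilon e_{T+1},0)$. With
$\ell_t(y)=b_t+\langle a_t,y\rangle$, define
\[
h(x)=\min_{y\in\R^{T+1}}\Big(\max_{0\le t\le T+1}\ell_t(y)+\frac12\|x-y\|_2^2\Big).
\]
As a Moreau envelope, $h$ is convex and $1$-smooth, and $\nabla h(x)=x-y$ for the
minimizing $y$.

\step2{If $1\le t\le T$ and $x\in\mathcal V_{t-1}$, then $\nabla h(x)\in\mathcal V_t$.}
Let $y$ minimize the truncated objective
$\max_{0\le j\le t}\ell_j(y)+\frac12\|x-y\|_2^2$. Then
$x-y=\sum_{j=0}^t\mu_ja_j$ for a probability vector $\mu$. Hence
$y\in\mathcal V_t$ and $\langle y,e_t\rangle=-\mu_ts_tM_t$. For $j>t$, the first
$t-1$ coordinates of $a_j-a_t$ vanish, and its $t$th coordinate is
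$-s_tM_{t-1}$. Therefore
\[
\ell_j(y)-\ell_t(y)=b_j-b_t+\mu_ts_t^2M_{t-1}M_t\le0 .
\]
So the full objective, which dominates the truncated one everywhere, agrees with
it at $y$. Thus $y$ minimizes the full objective too, and
$\nabla h(x)=x-y\in\mathcal V_t$.

\step3{The reference point.}
For $t\le T$ we have $\langle u,e_t\rangle=s_t\big(w_tM_t-(\kappa-W_t)m_t\big)$.
Since $c\kappa=\kappa+1$, it follows that
\[
y^\circ:=\kappa p-cu=-\sum_{t=1}^Ts_tB_te_t .
\]
For $1\le t<T$ we have $a_t-a_{t+1}=s_tM_{t-1}e_t-s_{t+1}M_{t+1}e_{t+1}$, so by
\eqref{eq:s},
\[
\ell_t(y^\circ)-\ell_{t+1}(y^\circ)=s_t^2M_{t-1}(M_t-B_t)+s_{t+1}^2M_{t+1}B_{t+1}=0 .
\]
Thus $\ell_1,\dots,\ell_T$ take a common value at $y^\circ$. To find it, use
\eqref{eq:B} and $N-\kappa^2=c\kappa$ to write
\[
\sum_{t=1}^Tw_tb_t=\sum_{t=1}^TW_ts_t^2M_{t-1}M_t=\frac{\|y^\circ\|_2^2-N\|p\|_2^2}{2c}
=-\frac\kappa2\|p\|_2^2-\kappa\langle p,u\rangle+\frac c2\|u\|_2^2 .
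\]
Adding $\langle u,y^\circ\rangle=\kappa\langle p,u\rangle-c\|u\|_2^2$ gives
$\sum_{t=1}^Tw_t\ell_t(y^\circ)=\kappa\nu$, so the common value is $\nu$.

Only $\ell_{T+1}$ depends on the last coordinate. For $K$ large enough, depending
on $\varepsilon$, we thus have $\max_t\ell_t(y^\circ-Ke_{T+1})=\nu$. In
particular $h$, which is at least $\nu$ everywhere, attains its minimum at
$y^\circ-Ke_{T+1}$. Let
\[
z^\circ=y^\circ-Ke_{T+1}+u/\kappa=\kappa p-u-Ke_{T+1}.
\]
By the definition of $h$,
\begin{equation}
\label{eq:hz}
h(z^\circ)\le\nu+\frac{\|u\|_2^2}{2\kappa^2}=-\frac12\|p\|_2^2-\frac{\|u\|_2^2}{2\kappa}.
\end{equation}

\step4{Every point of $\mathcal V_T$ violates the inequality.}
Let $x\in\mathcal V_T$. Keeping only $\ell_{T+1}$ in the definition of $h$ gives
$h(x)\ge\langle p,x\rangle-\frac12\|p\|_2^2-\frac12\varepsilon^2$. Together with
\eqref{eq:hz}, this shows that for any $\sigma>0$,
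\begin{align*}
h(x)-h(z^\circ)-\frac{\|z^\circ\|_2^2-\|x-z^\circ\|_2^2}{2\sigma}
&\ge\frac{\|u\|_2^2}{2\kappa}+\frac{\|x\|_2^2+2\langle x,u+(\sigma-\kappa)p\rangle}{2\sigma}-\frac{\varepsilon^2}2\\
&\ge\Gamma(\sigma)-\frac{\varepsilon^2}2,
\qquad\text{where}\quad
\Gamma(\sigma)=\frac{\|u\|_2^2}{2\kappa}-\frac{\|u+(\sigma-\kappa)p\|_2^2}{2\sigma}.
\end{align*}
The function $\Gamma$ does not depend on $\varepsilon$ or $K$, and
\[
\Gamma(\kappa)=0,\qquad \Gamma'(\kappa)=\frac{\|u\|_2^2}{2\kappa^2}-\frac{\langle u,p\rangle}\kappa .
\]
Because $m_j/w_j$ is nondecreasing,
$M_t>\sum_{j>t}m_j\ge(\kappa-W_t)m_t/w_t$. Hence the first $T$ coordinates of $u$
are positive. The coordinates of $p$ are nonpositive, so $\Gamma'(\kappa)>0$.
Since $L\tau>\kappa$, we can fix $\sigma\in(\kappa,L\tau]$ with
$\Gamma(\sigma)>0$, and then $\varepsilon$ with $\varepsilon^2<2\Gamma(\sigma)$.
With these choices,
\begin{equation}
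\label{eq:violate}
\sigma\big(h(x)-h(z^\circ)\big)>\frac12\Big(\|z^\circ\|_2^2-\|x-z^\circ\|_2^2\Big)
\quad\text{for all }x\in\mathcal V_T .
\end{equation}

\step5{Rotating against the method.}
We take $f(x)=(\sigma/\tau)\,h(Q^\top x)$, where $Q\in\R^{d\times(T+1)}$ has
orthonormal columns $Q_1,\dots,Q_{T+1}$. Any such $f$ is convex and $L$-smooth,
and attains its minimum. The columns are chosen as the method runs. Write
$x_{T+1}=\hat\theta$. Once $x_t$ is announced, let $Q_t$ be a unit vector
orthogonal to $x_1,\dots,x_t$ and $Q_1,\dots,Q_{t-1}$. This is possible for all
$t\le T+1$ because $d\ge2T+2$.

All later columns will also be orthogonal to $x_t$, so $Q^\top x_t$ lies in
$\mathcal V_{t-1}$ and is determined by $Q_1,\dots,Q_{t-1}$. By Step 2, for
$t\le T$, both $f(x_t)$ and $\nabla f(x_t)=(\sigma/\tau)Q\nabla h(Q^\top x_t)$
are determined by $Q_1,\dots,Q_t$. Hence the construction is well defined, and
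when the method is run on the final $f$ it produces exactly these points. Let
$z=Qz^\circ$. Applying \eqref{eq:violate} at $x=Q^\top\hat\theta\in\mathcal V_T$,
\[
\tau\big(f(\hat\theta)-f(z)\big)>\frac12\Big(\|z\|_2^2-\|Q^\top(\hat\theta-z)\|_2^2\Big)
\ge\frac12\Big(\|z\|_2^2-\|\hat\theta-z\|_2^2\Big). \qedhere
\]
\end{proof}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} show that when
$d\ge2T+2$, a deterministic method can guarantee $\BI(\tau)$ with $T$ oracle
calls \emph{if and only if} $L\tau\le\kappa_T$. Both proofs apply to any numbers
with the properties in Lemma \ref{lem:schedule}, so $\kappa_T$ is unique.

\paragraph{Comparison with existing literature.}
If one drops $-\|\theta-z\|_2^2$ from \eqref{eq:bi} and takes $z$ to be a
minimizer, the optimal value of $L\tau$ is $(\frac12+o(1))T^2$
\citep{kimfessler,drori17}. For the full inequality, the constant is
$2/\varpi^2\approx0.291$. Thus a basic inequality costs, asymptotically,
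$\varpi/2\approx1.311$ times as many gradients as the convergence bound that it
implies. The weighting in Step 2 of the proof of Theorem \ref{thm:upper} follows
the analysis of the optimized gradient method. The added ingredient is the
sequence $V_t$, whose squared norm pays exactly for the move from $x_T^+$ to
$\theta_T$. In the lower bound, the rotation argument is standard
\citep{nemirovski,carmon}, as is the use of a smoothed maximum of affine functions
\citep{guzman}, and \citet{drori17,droritaylor} pioneered the design of instances
that are exactly tight. What is specific to our problem is the common tilt $p$ of
the slopes, and the use of a reference point that need not be a minimizer.

\subsection{Mirror descent}

We now work under the assumptions of Theorem 2 of \citet{paik}, and also allow a
nonsmooth term. Let $\cC\subseteq\Omega\subseteq\R^d$ be closed convex sets with
nonempty interior. (For sets such as the probability simplex, interiors and
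gradients are taken relative to the affine hull.) Let $\phi:\Omega\to\R$ be of
Legendre type and $\alpha$-strongly convex with respect to a norm $\|\cdot\|$,
with Bregman divergence
$\Dphi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. Let $f=f_0+f_1$,
where $f_0$ is convex on $\cC$ and $L$-smooth with respect to $\|\cdot\|$ on
$\cC\cap\interior(\Omega)$, and $f_1:\R^d\to\R$ is convex.

Given $y_0=\theta_0\in\cC\cap\interior(\Omega)$, step sizes $\eta_t>0$, and
weights $\beta_t\in(0,1]$, consider the iteration of \citet{auslander} and
\citet{tseng}: for $t=1,\dots,T$,
\begin{equation}
\label{eq:amd}
\begin{aligned}
x_t&=(1-\beta_t)y_{t-1}+\beta_t\theta_{t-1},\\
\theta_t&=\argmin_{\theta\in\cC}\Big(\eta_t\langle\nabla f_0(x_t),\theta\rangle+\eta_tf_1(\theta)+\Dphi(\theta,\theta_{t-1})\Big),\\
y_t&=(1-\beta_t)y_{t-1}+\beta_t\theta_t .
\end{aligned}
\end{equation}
As for mirror descent, the Legendre property keeps all these points in
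$\cC\cap\interior(\Omega)$. Write $\tau_t=\eta_1+\dots+\eta_t$, with $\tau_0=0$.

\begin{theorem}
\label{thm:mirror}
In the setting above, let $q_t=\beta_t\tau_t/\eta_t-1$, and suppose that
\begin{equation}
\label{eq:cond}
\beta_T=1,\qquad \beta_t\eta_t\le\alpha/L\quad(1\le t\le T),\qquad
(1-\beta_t)q_{t+1}\le q_t\quad(1\le t<T).
\end{equation}
Then for every $z\in\cC$,
\begin{equation}
\label{eq:mbi}
f(\theta_T)-f(z)\le\frac1{\tau_T}\Big(\Dphi(z,\theta_0)-\Dphi(z,\theta_T)\Big).
\end{equation}
\end{theorem}

\begin{proof}
We have $q_T=\tau_T/\eta_T-1\ge0$, so every $q_t$ is nonnegative by backward
induction. Set $q_{T+1}=0$.

\step1{The standard one-step bound.}
Let $\ell_t(y)=f_0(x_t)+\langle\nabla f_0(x_t),y-x_t\rangle+f_1(y)$, a convex
minorant of $f$ on $\cC$. The optimality condition for $\theta_t$ and the
three-point identity give, for any $y\in\cC$,
\[
\eta_t\ell_t(\theta_t)+\Dphi(\theta_t,\theta_{t-1})\le\eta_t\ell_t(y)+\Dphi(y,\theta_{t-1})-\Dphi(y,\theta_t).
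\]
Next, $y_t-x_t=\beta_t(\theta_t-\theta_{t-1})$. By smoothness of $f_0$, strong
convexity of $\phi$, and $\beta_t\eta_t\le\alpha/L$,
\[
f(y_t)\le\ell_t(y_t)+\frac{L\beta_t^2}2\|\theta_t-\theta_{t-1}\|^2
\le(1-\beta_t)f(y_{t-1})+\frac{\beta_t}{\eta_t}\Big(\eta_t\ell_t(\theta_t)+\Dphi(\theta_t,\theta_{t-1})\Big).
\]
Combining the two displays, for any $y\in\cC$,
\begin{equation}
\label{eq:onestep}
\frac{\eta_t}{\beta_t}\big(f(y_t)-f(y_{t-1})\big)+\eta_t\big(f(y_{t-1})-f(y)\big)
\le\Dphi(y,\theta_{t-1})-\Dphi(y,\theta_t).
\end{equation}

\step2{Using two reference points.}
Add \eqref{eq:onestep} at $y=z$ to $q_t$ times \eqref{eq:onestep} at $y=y_{t-1}$.
Since $(1+q_t)\eta_t/\beta_t=\tau_t$, this yields
\begin{multline*}
\tau_t\big(f(y_t)-f(z)\big)+\Dphi(z,\theta_t)+q_t\Dphi(y_{t-1},\theta_t)\\
\le\tau_{t-1}\big(f(y_{t-1})-f(z)\big)+\Dphi(z,\theta_{t-1})+q_t\Dphi(y_{t-1},\theta_{t-1}).
\end{multline*}

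\step3{A nonincreasing potential.}
A Bregman divergence is convex in its first argument, so by \eqref{eq:cond},
\[
q_{t+1}\Dphi(y_t,\theta_t)\le q_{t+1}(1-\beta_t)\Dphi(y_{t-1},\theta_t)\le q_t\Dphi(y_{t-1},\theta_t).
\]
Hence $\tau_t(f(y_t)-f(z))+\Dphi(z,\theta_t)+q_{t+1}\Dphi(y_t,\theta_t)$ is
nonincreasing in $t$. At $t=0$ it equals $\Dphi(z,\theta_0)$. At $t=T$ we have
$y_T=\theta_T$ because $\beta_T=1$, and \eqref{eq:mbi} follows.
\end{proof}

When every $\beta_t=1$, iteration \eqref{eq:amd} is ordinary (proximal) mirror
descent, and \eqref{eq:cond} reduces to $\eta_t\le\alpha/L$. This recovers
Theorems 1, 2, and 7 of \citet{paik}. Other weights allow much longer steps.

\begin{corollary}
\label{cor:sine}
Let $T\ge1$ and $0<\tau\le\frac\alpha L\big(\frac T\pi+\frac12\big)^2$. Run
\eqref{eq:amd} with
\begin{equation}
\label{eq:sine}
\tau_t=\tau\sin^2\Big(\frac{\pi t}{2T}\Big),\qquad \eta_t=\tau_t-\tau_{t-1},\qquad
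\beta_t=\frac{\eta_t\,\tau}{\tau_t(\tau-\tau_{t-1})}.
\end{equation}
Then \eqref{eq:mbi} holds for every $z\in\cC$, with $\tau_T=\tau$.
\end{corollary}

\begin{proof}
The definition of $\beta_t$ gives
\[
1-\beta_t=\frac{\tau_{t-1}(\tau-\tau_t)}{\tau_t(\tau-\tau_{t-1})},\qquad
q_t=\frac{\tau_{t-1}}{\tau-\tau_{t-1}} .
\]
Thus $\beta_t\in(0,1]$, $\beta_T=1$, and $(1-\beta_t)q_{t+1}=q_t$ for $t<T$. Let
$\psi=\pi/(2T)$ and $S_t=\sin((2t-1)\psi)\in(0,1]$. Then
$\eta_t=\tau S_t\sin\psi$ and
$\sqrt{\tau_t(\tau-\tau_{t-1})}=\tau\sin(t\psi)\cos((t-1)\psi)=\tau(S_t+\sin\psi)/2$.
Therefore
\[
\beta_t\eta_t=\frac{4\tau}{(1/S_t+1/\sin\psi)^2}\le\frac{4\tau}{(1+2T/\pi)^2}\le\frac\alpha L,
\]
and Theorem \ref{thm:mirror} applies.
\end{proof}

Euclidean geometry is a special case of this setting. So by Theorem
\ref{thm:lower}, the elapsed time in Corollary \ref{cor:sine} is optimal for
deterministic methods up to an asymptotic factor of at most
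$2\pi^2/\varpi^2<2.88$.

\paragraph{Comparison with existing literature.}
Step 1 above is the analysis of \citet{auslander,tseng}. The classical weights
$\beta_t=\eta_t/\tau_t$ make every $q_t$ zero, and lead to a bound involving
$f(y_T)$ and $\Dphi(z,\theta_T)$ at two different points. One cannot merge these
points by Jensen's inequality, because $\Dphi(z,\cdot)$ need not be convex. The
schedule \eqref{eq:sine} instead makes the two sequences meet at time $T$. The
idea of using an average of past iterates as a moving reference point comes from
last-iterate analyses of subgradient methods \citep{zamani,liu}.

\section{Generalized linear models}
\label{sec:glm}

We now carry these results over to the statistical setting of \citet{paik}. Let
$X\in\R^{n\times d}$ be a fixed nonzero feature matrix, let
$\hSigma=X^\top X/n$, and let $Y\in\R^n$ be a random response. For a convex
cumulant function $A$, the training loss is
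\[
f(\theta)=\frac1n\sum_{i=1}^n\Big(A\big((X\theta)_i\big)-Y_i(X\theta)_i\Big).
\]
The prediction risk replaces $Y$ by its mean, so that
$\risk(\theta)=f(\theta)+\langle\xi,\theta\rangle$ with
$\xi=X^\top(Y-\mathbb E Y)/n$. The model need not be well specified.

\begin{proposition}
\label{prop:risk}
Suppose the $Y_i$ are independent and sub-Gaussian with parameter $\sigma^2>0$,
and fix $b,\delta>0$.
\begin{enumerate}
\item (Ridge regularity.) Suppose $f$ is $L$-smooth on $\R^d$ with respect to
$\|\cdot\|_2$, and let
\[
R=\frac\sigma{\sqrt n}\sqrt{\mathrm{tr}(\hSigma)+2\sqrt\delta\|\hSigma\|_F+2\delta\|\hSigma\|_{\rm op}},
\qquad\tau=\frac bR,\qquad T=\Big\lceil\varpi\sqrt{L\tau/2}\,\Big\rceil .
\]
Run \eqref{eq:method} from $\theta_0=0$, with $\kappa_T/\tau$ in place of $L$.
With probability at least $1-e^{-\delta}$,
\[
\risk(\theta_T)-\min_{\|z\|_2\le b}\risk(z)\le bR .
\]
\item (KL regularity.) Suppose $f$ is $L$-smooth on the probability simplex
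$\Delta_d$ with respect to $\|\cdot\|_1$, and each column of $X$ has Euclidean
norm at most $\sqrt n$. Let
\[
R=\sigma\sqrt{\frac{2(\log(2d)+\delta)}n},\qquad\tau=\frac{\sqrt{2b}}R,\qquad
T=\big\lceil\pi\sqrt{L\tau}\,\big\rceil .
\]
Run \eqref{eq:amd} with the schedule \eqref{eq:sine} and the negative entropy as
$\phi$, from a point $\theta_0\in\Delta_d$ with positive entries. With probability
at least $1-e^{-\delta}$,
\[
\risk(\theta_T)-\min_{z\in\Delta_d:\,D_{\rm KL}(z,\theta_0)\le b}\risk(z)
\le2\sigma\sqrt{\frac{b(\log(2d)+\delta)}n}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $\alpha=1$ (by Pinsker's inequality in the second), and
\eqref{eq:mbi} holds with $\tau_T=\tau$, by Theorem \ref{thm:upper} or Corollary
\ref{cor:sine}. From here the argument is that of \citet{paik}. With
$\|\cdot\|_*$ the dual norm,
\[
\risk(\theta_T)-\risk(z)\le\|\xi\|_*\|\theta_T-z\|-\frac{\|\theta_T-z\|^2}{2\tau}+\frac{\Dphi(z,\theta_0)}\tau
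\le\frac\tau2\|\xi\|_*^2+\frac{\Dphi(z,\theta_0)}\tau .
\]
We have $\mathbb P(\|\xi\|_*>R)\le e^{-\delta}$. In the first case this is the
tail bound of \citet{hsu} for quadratic forms, and in the second it is a union
bound over the coordinates of $\xi$, each of which is sub-Gaussian with parameter
$\sigma^2/n$. Substituting the value of $\tau$ gives the claims.
\end{proof}

\paragraph{Comparison with existing literature.}
These are the bounds of Propositions 2 and 4 of \citet{paik}, with the same
constants. Their stopping time is at least $L\tau$. For example, if $L$, $b$,
$\sigma$, $\delta$, and $\|\hSigma\|_{\rm op}$ are of constant order and
$\mathrm{tr}(\hSigma)\asymp d$, then part 1 lowers the number of iterations from
order $(n/d)^{1/2}$ to order $(n/d)^{1/4}$. By the equivalence of \eqref{eq:bi}
and \eqref{eq:oracle}, Theorem \ref{thm:lower} also gives the exact cost of the
underlying deterministic risk bound, uniformly over smooth convex losses and noise
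vectors. It is not a lower bound for any particular statistical model.

\section{Other basic inequalities}
\label{sec:other}

When the stopping time is chosen after the fact, one wants a basic inequality at
every iterate of a single run. In Euclidean geometry, the usual accelerated method
\citep{nesterov83,beck} already has this property. We use the momentum
coefficients studied by \citet{su}: with $x_1=\theta_0$, for $t=1,2,\dots$,
\begin{equation}
\label{eq:fista}
\theta_t=\mathrm{prox}_{\eta f_1}\big(x_t-\eta\nabla f_0(x_t)\big),\qquad
x_{t+1}=\theta_t+\gamma_t(\theta_t-\theta_{t-1}),\qquad\gamma_t=\frac{t-1}{t+2},
\end{equation}
where $\mathrm{prox}_{\eta f_1}(x)=\argmin_y\big(\eta f_1(y)+\frac12\|y-x\|_2^2\big)$.

\begin{theorem}
\label{thm:fista}
Let $f=f_0+f_1$, where $f_0,f_1:\R^d\to\R$ are convex and $f_0$ is $L$-smooth, and
let $\eta\in(0,1/L]$. For every $T\ge1$, the iterate $\theta_T$ of
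\eqref{eq:fista} satisfies $\BI(\tau)$ with
\[
\tau=\eta\cdot\frac{T^2+5T+2}8 .
\]
\end{theorem}

\begin{proof}
Fix $z$, and set $\theta_{-1}=\theta_0$ and $\gamma_0=0$. Write
$F_t=\eta(f(\theta_t)-f(z))$, $d_t=\frac12\|\theta_t-z\|_2^2$, and
$k_t=\frac12\|\theta_t-\theta_{t-1}\|_2^2$.

\step1{Two recursions.}
Theorem \ref{thm:mirror} with $T=1$, started from $x_{t+1}$, gives
$\eta(f(\theta_{t+1})-f(y))\le\frac12\|x_{t+1}-y\|_2^2-\frac12\|\theta_{t+1}-y\|_2^2$
for all $y$. Also,
$\frac12\|x_{t+1}-z\|_2^2=(1+\gamma_t)d_t-\gamma_td_{t-1}+\gamma_t(1+\gamma_t)k_t$.
Taking $y=z$ and then $y=\theta_t$, we get for $t\ge0$,
\begin{align}
F_{t+1}+(d_{t+1}-d_t)-\gamma_t(d_t-d_{t-1})&\le\gamma_t(1+\gamma_t)k_t,\label{eq:recA}\\
F_t-F_{t+1}&\ge k_{t+1}-\gamma_t^2k_t.\label{eq:recB}
\end{align}

\step2{Weights that isolate the last iterate.}
For $0\le t\le T$, let
\[
\rho_t=1-\frac{t(t+1)}{T(T+1)},\qquad\omega_t=\frac{t+2}2\rho_t,\qquad P_t=\sum_{j=0}^{t-1}\omega_j .
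\]
Then $\omega_T=0$, $\omega_{t-1}-\gamma_t\omega_t=1$ for $1\le t\le T$, and
$P_T=\frac{T(T+3)}4-\frac{(T-1)(T+2)}8=\frac{T^2+5T+2}8$. Summing \eqref{eq:recA}
with weights $\omega_t$ gives
\[
\sum_{t=0}^{T-1}\omega_tF_{t+1}+d_T-d_0\le\sum_{t=1}^{T-1}\omega_t\gamma_t(1+\gamma_t)k_t .
\]
By summation by parts and \eqref{eq:recB},
\[
\sum_{t=0}^{T-1}\omega_tF_{t+1}=P_TF_T+\sum_{t=1}^{T-1}P_t(F_t-F_{t+1})
\ge P_TF_T+\sum_{t=1}^{T-1}(P_{t-1}-\gamma_t^2P_t)k_t .
\]
The desired inequality $P_TF_T\le d_0-d_T$ therefore follows once we show that,
for $1\le t<T$,
\begin{equation}
\label{eq:coef}
(1-\gamma_t^2)P_{t-1}\ge\gamma_t^2\omega_{t-1}+\gamma_t(1+\gamma_t)\omega_t .
\end{equation}

\step3{Checking the coefficients.}
Since $\rho_t$ is decreasing, $P_{t-1}\ge\rho_{t-1}(t-1)(t+2)/4$. As
$1-\gamma_t^2=3(2t+1)/(t+2)^2$, the left side of \eqref{eq:coef} is at least
$\rho_{t-1}\gamma_t(6t+3)/4$. As $\gamma_t(t+1)\le t$ and
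$(1+\gamma_t)(t+2)=2t+1$, the right side is at most
$\rho_{t-1}\gamma_t(6t+2)/4$. This proves \eqref{eq:coef}.
\end{proof}

The elapsed time in Theorem \ref{thm:fista} is at least $\eta T$, and is strictly
larger once $T\ge3$. No other value of $\tau$ is valid for this method, because
for a nonconstant linear $f$, inequality \eqref{eq:bi} forces
$\theta=\theta_0-\tau\nabla f$. The recursions \eqref{eq:recA} and \eqref{eq:recB}
are familiar from convergence proofs for inertial methods
\citep{chambolle,attouch}, where they are summed with related weights at a
minimizer $z$. The point here is that, with weights vanishing at $T$, the momentum
terms are absorbed completely and the sign of $F_t$ plays no role.

\section{Discussion}

We showed that the largest elapsed time in a Euclidean basic inequality is exactly
$\kappa_T/L\sim2T^2/(\varpi^2L)$, and that the order $T^2$ is attainable for every
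strongly convex mirror map. Consequences of the basic inequality, such as training
envelopes and risk bounds, carry over to these methods without any loss in
constants.

Several questions remain open. We do not know the sharp constant for general
mirror maps, which lies between $1/\pi^2$ and $2/\varpi^2$, or the sharp constant
for Euclidean methods that do not know $T$, which lies between $1/8$ and
$2/\varpi^2$. Our lower bound covers deterministic methods in dimension at least
$2T+2$, and does not address randomized methods or low dimensions. Finally, we have
not improved the basic inequality of \citet{paik} for the NoLips algorithm. Under
relative smoothness alone, \citet{dragomir} show that Bregman first-order methods
cannot beat the $1/T$ rate, so a gain in order would need further assumptions.

\appendix
\section{Proof of Lemma \ref{lem:schedule}}
\label{app:schedule}

\subsection{Construction}

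For a trial value $\kappa\ge1$, let $N=\kappa^2+\kappa+1$ and
$\epsilon=N^{-1/2}\le1/\sqrt3$, and define
\[
v(\varphi)=\sqrt{2\epsilon\big(\epsilon+\max\{\epsilon,\sin\varphi\}\big)}\in[2\epsilon,2\sqrt\epsilon].
\]
Define angles $\varphi_T>\varphi_{T-1}>\dots>\varphi_0$ by the backward recursion
\[
\varphi_T=\arcsin(\kappa\epsilon),\qquad
\varphi_{t-1}=\varphi_t-\delta_t,\qquad\delta_t=2\arcsin\big(v(\varphi_t)/2\big).
\]
The difference $\varphi_1-\arcsin\epsilon$ is continuous in $\kappa$. At
$\kappa=1$ it is nonpositive, since $\varphi_1\le\varphi_T=\arcsin\epsilon$. As
$\kappa\to\infty$ it tends to $\pi/2$, since $\varphi_T\to\pi/2$, $\epsilon\to0$,
and each $\delta_t\to0$. Fix $\kappa\ge1$ at which it vanishes.

For this $\kappa$ we have $v(\varphi_1)=2\epsilon$, so
$\varphi_0=-\varphi_1=-\arcsin\epsilon$. On
$[\varphi_1,\varphi_T]\subset(0,\pi/2)$ we have $\sin\varphi\ge\epsilon$, so there
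$v(\varphi)=\sqrt{2\epsilon(\epsilon+\sin\varphi)}$. Set
\[
W_t=\frac{1+\sqrt N\sin\varphi_t}c,\qquad M_t=\sqrt{\frac Nc}\cos\varphi_t,
\]
so that $H_t=\sqrt N\sin\varphi_t$. The first identity in \eqref{eq:ellipse} and
the monotonicity of $W_t$ and $M_t$ are immediate. The endpoint values follow from
$c\kappa=\kappa+1$, $N-1=c\kappa^2$, and $N-\kappa^2=c\kappa$. The points
$(H_t,\sqrt cM_t)$ lie on a circle of radius $\sqrt N$, and the formula for the
length of a chord gives
\[
c^2w_t^2+cm_t^2=4N\sin^2(\delta_t/2)=Nv(\varphi_t)^2=2(1+\sqrt N\sin\varphi_t)=2cW_t,
\]
which is the second identity in \eqref{eq:ellipse}. Finally,
$m_t/w_t=\sqrt c\,\tan\big((\varphi_{t-1}+\varphi_t)/2\big)$, which is increasing
in $t$.

\subsection{The lower bound in \eqref{eq:kappa}}

Let $I=\int_{\varphi_1}^{\varphi_T}d\varphi/v(\varphi)$ and $v_t=v(\varphi_t)$.
The substitution $\sin\varphi=x^2$ shows that
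$\varpi=\int_0^{\pi/2}(\sin\varphi)^{-1/2}d\varphi$. For $t\ge2$ we have
$\delta_t\ge v_t\ge v(\varphi)$ on $[\varphi_{t-1},\varphi_t]$, and hence
$I\ge T-1$. Also,
\[
\int_0^{\varphi_1}\frac{d\varphi}{\sqrt{\sin\varphi}}\ge\int_0^{\varphi_1}\frac{\cos\varphi\,d\varphi}{\sqrt{\sin\varphi}}=2\sqrt\epsilon,
\qquad
\int_{\varphi_T}^{\pi/2}\frac{d\varphi}{\sqrt{\sin\varphi}}\ge\cos\varphi_T=\epsilon\sqrt{\kappa+1}\ge\sqrt\epsilon,
\]
where the last step uses $\kappa+1\ge1/\epsilon$. Thus
$\sqrt{2\epsilon}\,(T-1)\le\sqrt{2\epsilon}\,I\le\varpi-3\sqrt\epsilon$, which
gives
\begin{equation}
\label{eq:epslow}
\kappa+1\ge\frac1\epsilon\ge\frac{2(T+1)^2}{\varpi^2}.
\end{equation}
Since $\varpi^2<7$, this implies $\kappa\ge2T^2/\varpi^2$ for $T\ge2$. For $T=1$
the bound follows from $\kappa\ge1$.

\subsection{The upper bound in \eqref{eq:kappa}}

All implied constants below are absolute. For $t\ge2$,
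\[
v_t^2-v_{t-1}^2=2\epsilon(\sin\varphi_t-\sin\varphi_{t-1})\le4\epsilon\sin(\delta_t/2)=2\epsilon v_t .
\]
Hence $v_t-v_{t-1}\le2\epsilon\le v_{t-1}$, so $v_t/v_{t-1}\in[1,2]$. Recall that
$r\le1+2\log r$ on $[1,2]$, and that $\arcsin x\le x(1+x^2)$ on $[0,1]$. The
latter gives $\delta_t\le(1+\epsilon)v_t$. Therefore
\[
I\le\sum_{t=2}^T\frac{\delta_t}{v_{t-1}}
\le(1+\epsilon)\Big(T-1+2\log\frac{v_T}{v_1}\Big)
\le(1+\epsilon)\Big(T+\log\frac1\epsilon\Big)=T+O\Big(\log\frac1\epsilon\Big),
\]
where $\epsilon T=O(1)$ by \eqref{eq:epslow}.

To bound $I$ from below, note that for $s=\sin\varphi\ge2\varphi/\pi$,
\[
0\le s^{-1/2}-(s+\epsilon)^{-1/2}\le\min\{s^{-1/2},\epsilon s^{-3/2}\},
\]
and the right side has integral $O(\sqrt\epsilon)$ over $\varphi\in(0,\pi/2]$.
The integral of $(\sin\varphi)^{-1/2}$ over $(0,\varphi_1]$ is
$O(\sqrt\epsilon)$, because $\varphi_1=O(\epsilon)$. So is its integral over
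$[\varphi_T,\pi/2]$, because $\cos\varphi_T\le\sqrt{2\epsilon}$ and
$\sin\varphi_T\ge1/\sqrt3$. Thus $\sqrt{2\epsilon}\,I\ge\varpi-O(\sqrt\epsilon)$,
and combining the two bounds on $I$,
\[
\frac\varpi{\sqrt{2\epsilon}}\le T+O\Big(\log\frac1\epsilon\Big).
\]
This forces $\epsilon^{-1/2}=O(T)$, so the error term is $O(\log(2T))$. Squaring
gives $\kappa\le1/\epsilon\le2T^2/\varpi^2+O(T\log(2T))$, which completes the
proof. \qed

\end{document}
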